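\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Range}{Range}

\title{\LARGE \bf
A Separating-Hyperplane Proof of the Energy Limit\\
in Stochastic Minimum-Energy Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The open-loop Stochastic Minimum-Energy Control (SMEC) problem seeks the cheapest input that brings the mean terminal state within a given Mahalanobis distance of a target. For discrete-time linear systems with positive definite noise covariance, Sharma and Katewa solved this problem and found the limit of the optimal cost as the horizon grows. We give a short proof of their limit theorem. The lower bound is the Cauchy--Schwarz inequality, and the upper bound uses one separating hyperplane. The proof applies whenever the tolerance exceeds the limiting feasibility threshold, which includes every case in which their formula is defined. The same inequality also yields their finite-horizon solution.
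\end{abstract}

\section{Introduction}
Minimum-energy control concerns the least input effort needed to move a system to a target in $T$ steps. Under additive noise, an open-loop input moves only the mean of the state, so the target is replaced by an ellipsoid around it. Sharma and Katewa \cite{SK} prove two theorems on this SMEC problem. The first gives the optimal input for fixed $T$. The second, which takes most of the work, gives the limit of the optimal cost as $T\to\infty$ in terms of the stable modes alone.

The proof of the limit in \cite{SK} inverts a horizon-dependent block matrix through its Schur complement. A separate lemma splits the off-diagonal block into a head and a tail. Cross terms are then estimated in both the constraint and the cost, and the Lagrange multipliers are shown to converge. We know of no other proof; the sequel \cite{SK2} restates both theorems and refers to \cite{SK}.

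Earlier works have shown, in deterministic settings, that certain modes can be steered at no asymptotic cost. Controllability with vanishing energy is characterized in \cite{PZ} and, for discrete time, in \cite{Ichikawa}. In \cite[Thm.~2.1]{BC}, the limit of the inverse continuous-time Gramian is found using Jordan blocks and nested Schur complements. For controllable systems with invertible dynamics and bounded inputs, \cite[Thm.~15]{CCS} shows by induction over generalized eigenspaces that the closure of the reachable set is a cylinder along the non-stable subspace. We use none of these results.

Our tools are classical. Testing by separation whether a norm-bounded input can reach a ball around a target goes back to Antosiewicz \cite{Antosiewicz}. Divergence of a support function along adjoint trajectories is the criterion for constrained controllability in \cite{SB}. What we add is their application to the SMEC problem, with the noise treated as a second input that has its own energy budget.

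This paper makes three contributions. First, we prove the limit theorem without block inversion, cross-term estimates or convergence of multipliers. The proof does not use the finite-horizon solution, and it treats marginal and unstable modes together. Second, we derive the finite-horizon solution from the same inequality, without KKT conditions or the Woodbury identity. Third, we make explicit a feasibility condition that is implicit in \cite{SK}, and we prove the absolute-error variant for stabilizable systems.

\noindent\emph{Notation}: Transposition is written $A^\top$, while $A^T$ is a matrix power. For $M\succeq0$, we put $\|y\|_M=(y^\top My)^{1/2}$. The symbols $\dagger$ and $\otimes$ stand for the Moore--Penrose pseudoinverse and the Kronecker product, and $(a,b)$ is the column obtained by stacking $a$ on $b$.

\section{Problem Formulation}
Following \cite{SK}, let
\begin{equation}
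x(t+1)=Ax(t)+Bu(t)+w(t),
\end{equation}
where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The vectors $x(0)\sim\mathcal N(0,\Sigma_0)$ and $w(t)\sim\mathcal N(0,\Sigma)$ are mutually independent, with $\Sigma_0\succeq0$ and $\Sigma\succ0$. Fix a target $x_f$ and an input weight $Q_0\succ0$. For $T\ge1$, put $Q_T=I_T\otimes Q_0$ and
\begin{align*}
C_T&\triangleq\begin{bmatrix}B&AB&\cdots&A^{T-1}B\end{bmatrix},\\
G_T&\triangleq C_TQ_T^{-1}C_T^\top
=\sum_{k=0}^{T-1}A^kBQ_0^{-1}B^\top(A^k)^\top,\\
H_T&\triangleq\sum_{k=0}^{T-1}A^k\Sigma(A^k)^\top .
\end{align*}
Under the input $u=(u(T-1),\dots,u(0))$, the error $e_T=x(T)-x_f$ has mean $C_Tu-x_f$ and covariance
\[
\Sigma_{e_T}=H_T+A^T\Sigma_0(A^T)^\top\succeq H_T\succ0 .
\]

\subsection{Constraint on Normalized Error}
For a tolerance $\gamma\ge0$, the SMEC problem is
\begin{equation}
\begin{aligned}
J_T^*=\min_{u\in\mathbb R^{mT}}\quad&\|u\|_{Q_T}^2\\
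\text{s.t.}\quad&\|x_f-C_Tu\|_{\Sigma_{e_T}^{-1}}^2\le\gamma .
\end{aligned}
\label{eq:smec}
\end{equation}
It is feasible exactly when $\gamma\ge\underline\gamma_T\triangleq\min_u\|x_f-C_Tu\|^2_{\Sigma_{e_T}^{-1}}$. In that case it has a unique minimizer $u_T^*$, since the feasible set is closed and convex and $Q_T\succ0$. Otherwise we set $J_T^*=\infty$.

\subsection{Constraint on Absolute Error}
The absolute-error problem is \eqref{eq:smec} with $I$ in place of $\Sigma_{e_T}$. We return to it at the end of Section~\ref{sec:solution}.

\section{Solution to the SMEC Problem}
\label{sec:solution}
We first restate Problem \eqref{eq:smec} geometrically. For $r\ge0$ and $E\succ0$, define the convex set
\[
\mathcal K_T(r,E)\triangleq
\{C_Tu+e:\ \|u\|_{Q_T}\le r,\ \|e\|_{E^{-1}}^2\le\gamma\}.
\]
It grows with $E$ in the semidefinite order, and
\begin{equation}
J_T^*\le r^2\iff x_f\in\mathcal K_T(r,\Sigma_{e_T}).
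\label{eq:member}
\end{equation}
Maximizing over $u$ and $e$ separately by Cauchy--Schwarz gives, for every $y\in\mathbb R^n$,
\begin{equation}
\max_{x\in\mathcal K_T(r,E)}y^\top x=r\|y\|_{G_T}+\sqrt\gamma\,\|y\|_E .
\label{eq:support}
\end{equation}

Both theorems are stated in terms of the root of a scalar equation. The next lemma, whose spectral formula also appears in \cite{SK}, tells us when that root exists.

\begin{lemma}[\emph{Scalar Equation}]\label{lem:scalar}
Given $G\succeq0$, $E\succ0$ and a vector $x$, define $p_\nu$ and $f(\nu)$ for $\nu\ge0$ by
\begin{equation}
x=\nu Gp_\nu+Ep_\nu,\qquad f(\nu)=\|p_\nu\|_E^2 .
\label{eq:split}
\end{equation}
Then $p_\nu$ is continuous in $\nu$, the function $f$ is constant or strictly decreasing, $f(0)=\|x\|_{E^{-1}}^2$, and
\[
\lim_{\nu\to\infty}f(\nu)=\min_{v\in\Range(G)}\|x-v\|_{E^{-1}}^2 .
\]
\end{lemma}
\begin{proof}
Continuity follows from $p_\nu=(E+\nu G)^{-1}x$. Let $\xi_i$ be the coordinates of $E^{-1/2}x$ in an orthonormal eigenbasis of $E^{-1/2}GE^{-1/2}$, with eigenvalues $\lambda_i\ge0$. Then
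\[
f(\nu)=\sum_i\frac{\xi_i^2}{(1+\nu\lambda_i)^2}.
\]
Each term is constant or strictly decreasing. The limit is $\sum_{\lambda_i=0}\xi_i^2$, the squared Euclidean distance from $E^{-1/2}x$ to $E^{-1/2}\Range(G)$.
\end{proof}

We now recover \cite[Thm.~1]{SK}. This result is not needed for the limit theorem.

\begin{theorem}[\emph{Optimal Solution}]\label{thm:finite}
Let $\gamma\ge\underline\gamma_T$, and let $f$ be given by \eqref{eq:split} with $(G,E,x)=(G_T,\Sigma_{e_T},x_f)$. For $\nu>0$, define $S_T\triangleq G_T+\Sigma_{e_T}/\nu$ and
\begin{align*}
C_{T,s}&\triangleq\big[Q_T^{-1/2}C_T^\top S_T^{-1}\big]^\dagger Q_T^{1/2},\\
W_{T,s}&\triangleq C_{T,s}Q_T^{-1}C_{T,s}^\top .
\end{align*}
\begin{enumerate}
\item If $\gamma\ge f(0)=x_f^\top\Sigma_{e_T}^{-1}x_f$, then $u_T^*=0$ and $J_T^*=0$.
\item If $\underline\gamma_T<\gamma<f(0)$, then $f(\nu)=\gamma$ has a unique root $\nu>0$, at which
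\begin{align}
u_T^*&=Q_T^{-1}C_T^\top S_T^{-1}x_f=Q_T^{-1}C_{T,s}^\top W_{T,s}^\dagger x_f,\label{eq:u}\\
J_T^*&=x_f^\top S_T^{-1}G_TS_T^{-1}x_f=x_f^\top W_{T,s}^\dagger x_f.\label{eq:J}
\end{align}
\item If $\gamma=\underline\gamma_T<f(0)$, there is no finite root, and $u_T^*$ and $J_T^*$ are the limits of these expressions as $\nu\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case 1, $u=0$ is feasible. In the other cases, Lemma~\ref{lem:scalar} and $\Range(G_T)=\Range(C_T)$ show that $f$ decreases strictly from $f(0)$ to $\underline\gamma_T$. This settles the claims about roots.

Since $S_T^{-1}x_f=\nu p_\nu$, the first expression in \eqref{eq:u} is $u_\nu\triangleq\nu Q_T^{-1}C_T^\top p_\nu$. It satisfies
\[
x_f-C_Tu_\nu=\Sigma_{e_T}p_\nu,\qquad
\|u_\nu\|_{Q_T}=\nu\|p_\nu\|_{G_T}.
\]
In case 2, let $f(\nu)=\gamma$. Then $u_\nu$ is feasible, and $\|p_\nu\|_{G_T}>0$ because $u=0$ is not. For any feasible $u$, \eqref{eq:split} and \eqref{eq:support} with $y=p_\nu$ give
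\[
\nu\|p_\nu\|_{G_T}^2+\gamma=p_\nu^\top x_f
\le\|u\|_{Q_T}\|p_\nu\|_{G_T}+\gamma .
\]
Hence $\|u\|_{Q_T}\ge\|u_\nu\|_{Q_T}$, which proves the first equalities in \eqref{eq:u} and \eqref{eq:J}.

The second equalities hold for every $\nu>0$, by the same algebra as in \cite{SK}. With $D=Q_T^{-1/2}C_T^\top S_T^{-1}$, we have $W_{T,s}=D^\dagger(D^\dagger)^\top=(D^\top D)^\dagger$. Thus $W_{T,s}^\dagger=D^\top D$ and
\[
Q_T^{-1}C_{T,s}^\top W_{T,s}^\dagger
=Q_T^{-1/2}(DD^\dagger)^\top D=Q_T^{-1/2}D .
\]

In case 3, $u_\nu$ is optimal for the larger tolerance $f(\nu)$, so $\|u_\nu\|_{Q_T}^2\le J_T^*<\infty$. Since $f(\nu)\to\gamma$, every cluster point of $u_\nu$ as $\nu\to\infty$ is feasible with cost at most $J_T^*$. It therefore equals $u_T^*$, and so $u_\nu\to u_T^*$.
\end{proof}

\subsection{Limit of the Optimal Cost}
Choose a real invertible $P$ with $P^{-1}AP=\operatorname{diag}(A_n,A_s)$, where the eigenvalues of $A_n$ have modulus at least one and those of $A_s$ have modulus less than one. Either block may be empty, and quadratic forms on an empty block are zero. Let $B_s$, $x_f^s$ and $\Sigma_{ss}$ be the blocks of $P^{-1}B$, $P^{-1}x_f$ and $P^{-1}\Sigma P^{-\top}$ that correspond to $A_s$. Define
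\begin{align*}
W_c^s&\triangleq\sum_{k=0}^\infty A_s^kB_sQ_0^{-1}B_s^\top(A_s^k)^\top\succeq0,\\
W_w^s&\triangleq\sum_{k=0}^\infty A_s^k\Sigma_{ss}(A_s^k)^\top\succ0 .
\end{align*}
From now on, $p_\nu$ and $f_\infty$ are the vector and function of Lemma~\ref{lem:scalar} for $(G,E,x)=(W_c^s,W_w^s,x_f^s)$, that is,
\begin{equation}
x_f^s=\nu W_c^sp_\nu+W_w^sp_\nu,\qquad
f_\infty(\nu)=\|p_\nu\|_{W_w^s}^2 .
\label{eq:split_s}
\end{equation}
Finally, put
\[
\gamma_\infty\triangleq(x_f^s)^\top(W_w^s)^{-1}x_f^s,\qquad
\underline\gamma_\infty\triangleq\lim_{\nu\to\infty}f_\infty(\nu),
\]
so that $0\le\underline\gamma_\infty\le\gamma_\infty=f_\infty(0)$. We can now state the main result, \cite[Thm.~2]{SK}.

\begin{theorem}[\emph{Convergence of Optimal Cost}]\label{thm:limit}
Let $\gamma>\underline\gamma_\infty$. If $\gamma<\gamma_\infty$, let $\nu_\infty>0$ be the unique root of $f_\infty(\nu)=\gamma$, and let $S_\infty^s\triangleq W_c^s+W_w^s/\nu_\infty$. Then
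\[
\lim_{T\to\infty}J_T^*
=(x_f^s)^\top(S_\infty^s)^{-1}W_c^s(S_\infty^s)^{-1}x_f^s .
\]
If $\gamma\ge\gamma_\infty$, then $\lim_{T\to\infty}J_T^*=0$.
\end{theorem}

We use the separating hyperplane theorem in the following form \cite[Sec.~2.5.1]{BV}. If $\mathcal K\subset\mathbb R^n$ is nonempty and convex, not necessarily closed, and $z\notin\mathcal K$, then some $y\ne0$ satisfies $y^\top x\le y^\top z$ for all $x\in\mathcal K$.

\begin{proof}
The change of coordinates $x\mapsto P^{-1}x$ leaves \eqref{eq:smec} unchanged, so we take $P=I$. Set $\nu_\infty=0$ if $\gamma\ge\gamma_\infty$, and let $r_\nu\triangleq\nu\|p_\nu\|_{W_c^s}$. In both cases, the claim is that $J_T^*\to r_{\nu_\infty}^2$.

For $y=(0,y_s)$, we have $(A^\top)^ky=(0,(A_s^\top)^ky_s)\to0$. Hence, directly from the defining sums,
\begin{equation}
\begin{gathered}
\|y\|_{G_T}\to\|y_s\|_{W_c^s},\\
\|y\|_{H_T}\to\|y_s\|_{W_w^s},\qquad
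\|y\|_{\Sigma_{e_T}}\to\|y_s\|_{W_w^s}.
\end{gathered}
\label{eq:stable}
\end{equation}

\emph{1. Lower bound:} We may assume $r_{\nu_\infty}>0$. Then $p=p_{\nu_\infty}$ satisfies $\|p\|_{W_c^s}>0$ and $\|p\|^2_{W_w^s}=\gamma$. Suppose that $r\ge0$ and $J_T^*\le r^2$ for infinitely many $T$. Apply \eqref{eq:member} and \eqref{eq:support} with $y=(0,p)$, and let $T\to\infty$ along these horizons. By \eqref{eq:split_s} and \eqref{eq:stable},
\[
r_{\nu_\infty}\|p\|_{W_c^s}+\gamma=p^\top x_f^s\le r\|p\|_{W_c^s}+\gamma .
\]
Thus $r\ge r_{\nu_\infty}$, and so $\liminf_TJ_T^*\ge r_{\nu_\infty}^2$.

\emph{2. Upper bound:} Fix $\nu>\nu_\infty$. Then $f_\infty(\nu)<\gamma$, because $f_\infty$ is strictly decreasing or identically $\underline\gamma_\infty$. The sets $\mathcal K_T(r_\nu,H_T)$ increase with $T$, since we can append zeros to $u$ and $H_T\preceq H_{T+1}$. Their union is therefore convex.

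Suppose that the union does not contain $x_f$. By separation and \eqref{eq:support}, there is $y=(y_n,y_s)\ne0$ such that
\begin{equation}
r_\nu\|y\|_{G_T}+\sqrt\gamma\,\|y\|_{H_T}\le y^\top x_f
\quad\text{for all }T.
\label{eq:sep}
\end{equation}
As $\gamma>0$, the sums $\|y\|_{H_T}^2=\sum_{k<T}\|(A^\top)^ky\|_\Sigma^2$ are bounded. As $\Sigma\succ0$, it follows that $(A_n^\top)^ky_n\to0$. The complex vectors $v$ with $(A_n^\top)^kv\to0$ form an $A_n^\top$-invariant subspace. It contains no eigenvector, because all eigenvalues have modulus at least one, so it is $\{0\}$. Hence $y_n=0$ and $y_s\ne0$.

Now let $T\to\infty$ in \eqref{eq:sep} using \eqref{eq:stable}, and apply Cauchy--Schwarz to the two terms of \eqref{eq:split_s}:
\begin{align*}
&r_\nu\|y_s\|_{W_c^s}+\sqrt\gamma\,\|y_s\|_{W_w^s}\le y_s^\top x_f^s\\
&\qquad\qquad\le r_\nu\|y_s\|_{W_c^s}+\sqrt{f_\infty(\nu)}\,\|y_s\|_{W_w^s}.
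\end{align*}
This contradicts $f_\infty(\nu)<\gamma$. Therefore, for all large $T$,
\[
x_f\in\mathcal K_T(r_\nu,H_T)\subset\mathcal K_T(r_\nu,\Sigma_{e_T}),
\]
that is, $J_T^*\le r_\nu^2$. Letting $\nu\downarrow\nu_\infty$ gives $\limsup_TJ_T^*\le r_{\nu_\infty}^2$.
\end{proof}

If $\gamma>\gamma_\infty$, step 2 also works with $\nu=0$. In that case $J_T^*$ is exactly zero for all large $T$.

\subsection{Scope of the Limit Theorem}
The hypothesis $\gamma>\underline\gamma_\infty$ loses nothing relative to \cite[Thm.~2]{SK}. That theorem covers $\gamma>\gamma_\infty$, where the hypothesis is automatic, and $0<\gamma<\gamma_\infty$, where it presupposes the root $\nu_\infty$. By Lemma~\ref{lem:scalar}, this root exists exactly when $\gamma>\underline\gamma_\infty$. The proof in \cite{SK} takes $\underline\gamma_\infty=0$, which holds if and only if $x_f^s\in\Range(W_c^s)$, for instance when $(A_s,B_s)$ is controllable. Below the threshold, no finite limit exists.

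\begin{proposition}[\emph{Eventual Infeasibility}]\label{prop:infeasible}
If $0\le\gamma<\underline\gamma_\infty$, then Problem \eqref{eq:smec} is infeasible for all large $T$.
\end{proposition}
\begin{proof}
Take $P=I$. Let $v$ minimize $\|x_f^s-v\|_{(W_w^s)^{-1}}$ over $\Range(W_c^s)$, and put $p=(W_w^s)^{-1}(x_f^s-v)$. Then $p$ is orthogonal to $\Range(W_c^s)$, and $p^\top x_f^s=\|p\|_{W_w^s}^2=\underline\gamma_\infty$ by Lemma~\ref{lem:scalar}. For $y=(0,p)$, we have $\|y\|_{G_T}\le\|p\|_{W_c^s}=0$. By \eqref{eq:support} and \eqref{eq:stable}, feasibility for infinitely many $T$ would give $\underline\gamma_\infty\le(\gamma\underline\gamma_\infty)^{1/2}$, which is false.
\end{proof}

We turn to the absolute-error problem. Theorem~\ref{thm:finite} applies to it, since its proof uses only $\Sigma_{e_T}\succ0$. A remark in \cite{SK} extends the limit theorem to it as well. That extension needs an assumption on the non-stable modes, as Section~\ref{sec:examples} shows.

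\begin{proposition}[\emph{Absolute Error}]\label{prop:absolute}
Suppose that $(A,B)$ is stabilizable, that is, $B^\top v\ne0$ for every complex eigenvector $v$ of $A^\top$ whose eigenvalue has modulus at least one. Then Theorem~\ref{thm:limit} holds for the absolute-error problem, with $W_w^s$ replaced throughout by $(P^{-1}P^{-\top})_{ss}$.
\end{proposition}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:limit} in the new coordinates, with the constant matrix $P^{-1}P^{-\top}$ in place of both $H_T$ and $\Sigma_{e_T}$. Equation \eqref{eq:stable} and step 1 are unchanged.

In step 2, use the sets with any radius $r>r_\nu$. As $r>0$, \eqref{eq:sep} now bounds $\|y\|_{G_T}$, so $B^\top(A^\top)^ky\to0$. The stable part decays, so $B_n^\top(A_n^\top)^ky_n\to0$, where $B_n$ is the non-stable block of $P^{-1}B$. The complex vectors with this property form an $A_n^\top$-invariant subspace. An eigenvector $v$ in it would satisfy $B_n^\top v=0$, contrary to stabilizability. Hence $y_n=0$, and the same contradiction follows. Finally, let $r\downarrow r_\nu$ and $\nu\downarrow\nu_\infty$.
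\end{proof}

\section{Numerical Examples}
\label{sec:examples}
Three scalar systems illustrate the formula and its hypotheses. In each, $\Sigma=3/4$, $Q_0=4/3$ and $x_f=1$.

First, let $A=1/2$ and $B=1$. Then $G_T=1-4^{-T}$ and $\Sigma_{e_T}=1+4^{-T}(\Sigma_0-1)$. Solving \eqref{eq:smec} directly gives
\[
J_T^*=\frac{\big(\max\{0,\,1-\sqrt{\gamma\Sigma_{e_T}}\}\big)^2}{1-4^{-T}} .
\]
For $0<\gamma<1$, this tends to $(1-\sqrt\gamma)^2$. Theorem~\ref{thm:limit} gives the same value, since $W_c^s=W_w^s=1$ and $\nu_\infty=\gamma^{-1/2}-1$.

Next, let $A=1/2$ and $B=0$, so that $\underline\gamma_\infty=\gamma_\infty=1$. At $\gamma=1$, we have $J_T^*=0$ for all $T$ if $\Sigma_0\ge1$, and $J_T^*=\infty$ for all $T$ if $\Sigma_0<1$. Thus, at $\gamma=\underline\gamma_\infty$, the limit can depend on $\Sigma_0$.

Finally, let $A=1$, $B=0$ and $\gamma=1/2$. There is no stable block, so the limit formula gives zero. This is correct for the normalized error, because $\Sigma_{e_T}\to\infty$. The absolute-error problem, however, is infeasible for every $T$. Hence stabilizability cannot simply be dropped from Proposition~\ref{prop:absolute}.

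\section{Conclusion}
We proved the limit theorem of \cite{SK} for every tolerance above the limiting feasibility threshold, and recovered the finite-horizon solution from the same inequality. The argument also explains why only stable modes appear in the limit. The noise ellipsoids are unbounded along every direction $y$ with $y_n\ne0$, so no such direction can separate the target from the reachable sets at all horizons.

\end{document}
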